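\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rsf}{\mathsf{r}}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
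\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sri}{sri}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Argmin}{Argmin}

\title{On the whole-space convergence of degenerate preconditioned\\ proximal point methods with multi-valued resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The whole-space convergence theorem of Xue and Zhang for the degenerate preconditioned proximal point method requires a single-valued resolvent. It therefore excludes every problem with two solutions that differ by a vector in the kernel of the preconditioner. We extend the theorem to multi-valued resolvents, letting each step take the admissible point nearest to the current iterate. Single-valuedness is replaced by flatness, a local condition on the graph of the operator which is void in the single-valued case. For maximally monotone operators in finite dimensions, flatness is necessary and sufficient for the method to be locally well-defined, stable and convergent with every preconditioner. It holds for all piecewise polyhedral monotone operators, and it yields primal convergence of the augmented Lagrangian method and ADMM for a large class of objectives, without rank conditions or bounded solution sets. Without flatness, the iterates can be uniquely determined and still diverge. For semialgebraic monotone operators, such divergence is confined to a lower-dimensional set of right-hand sides.
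\end{abstract}

\section{Introduction}
\subsection{Motivation}
Let $\cH$ be a real Hilbert space and $\cA:\cH\to2^\cH$. Given a self-adjoint positive semi-definite operator $\cQ$, the preconditioned proximal point method (PPM) for the inclusion $0\in\cA x$ is
\begin{equation}\label{T}
x^{k+1}\in\cT x^k,\qquad\text{where }\cT:=(\cA+\cQ)^{-1}\cQ .
\end{equation}
We call any sequence satisfying \eqref{T} an \emph{orbit}. The method is \emph{degenerate} if $\ker\cQ\ne\{0\}$, as happens for many splitting algorithms \cite{bcln}.

Xue and Zhang \cite{xz} proved two convergence theorems for \eqref{T}. Under restricted maximal monotonicity, the projection of an orbit onto $\ran\cQ$ converges weakly \cite[Theorem 5.2]{xz}. The orbit itself converges weakly if, in addition, $\cT$ is single-valued and Lipschitz continuous and a closedness condition holds \cite[Theorem 5.4]{xz}.

Single-valuedness fails in very common situations. The augmented Lagrangian method (ALM) for minimizing $f(u)$ subject to $Bu=0$,
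\begin{equation}\label{alm}
\left\lfloor\begin{array}{l}
u^{k+1}\in\Argmin_u\ f(u)+\frac12\|Bu-q^k\|^2,\\
q^{k+1}=q^k-Bu^{k+1},
\end{array}\right.
\end{equation}
is, for convex $f$, the instance of \eqref{T} with
\[
x=\begin{bmatrix}u\\q\end{bmatrix},\qquad
\cA=\begin{bmatrix}\partial f&-B^\top\\B&0\end{bmatrix},\qquad
\cQ=\begin{bmatrix}0&0\\0&I\end{bmatrix}.
\]
As soon as the problem has a multiplier and two minimizers, $\cT$ is multi-valued. Then \cite{xz} gives convergence of the multipliers $q^k$ but not of $u^k$. There are two obstacles.
\begin{itemize}
\item A \emph{selection rule} is needed. If $z\ne z'$ are zeros of $\cA$ with $\cQ z=\cQ z'$, then $z,z',z,z',\dots$ is an orbit.
\item No selection rule suffices by itself. The sets $\cT x^k$ may be singletons that oscillate along the solution set (Examples \ref{eg_1} and \ref{eg_2}).
\end{itemize}
The purpose of this paper is to identify the property of $\cA$ that removes the second obstacle.

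\subsection{Related works}
Bredies, Chenchene, Lorenz and Naldi \cite[Theorem 2.9]{bcln} proved weak convergence in $\cH$ when $(\cA+\cQ)^{-1}$ is single-valued and Lipschitz continuous. In the same setting, \cite{bmsw} obtained strong convergence for linear relations. The theorem \cite[Theorem 5.4]{xz} needs these properties on $\ran\cQ$ only. Alcantara \cite{alc} treats nonmonotone inclusions, with projected convergence and, under further conditions, weak convergence of the full sequence.

Multi-valued steps were considered by Ha \cite{ha}. The work closest to ours is that of Li, Rockafellar and Sun \cite{lrs}, from which we borrow the word \emph{fiber}. For maximally monotone operators in finite dimensions, they show that one bounded fiber implies $\dom\cT=\cH$ and boundedness of all orbits. This gives convergence when the limiting fiber is a single point. For piecewise polyhedral operators with a zero they obtain $\dom\cT=\cH$, and they note that this hypothesis does not control the kernel components. The related difficulties for ADMM without rank conditions are discussed in \cite{cst}. To our knowledge, no general result in this literature gives convergence of the full sequence when the limiting fiber has more than one point.

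Several of our tools are classical. The nearest-point rule is Moreau's catching-up scheme \cite{moreau} for the moving sets $\cT x^k$. The estimate in Lemma \ref{l_length} is the standard one for sequences that are Fej\'er monotone with respect to a ball \cite[Proposition 5.10]{bc}. The flat functions of Sect.~\ref{sec_admm} are a local relative of the faithfully convex functions of \cite{rock71} and the weakly analytic functions of \cite{bank}. Sect.~\ref{sec_generic} uses Ioffe's Sard theorem \cite{ioffe} and an argument of Kenderov \cite{kend}.

\subsection{Contributions and organization}
Sect.~\ref{sec_basic} introduces flatness (Definition \ref{def_flat}). Lemma \ref{l_cyl} shows that, near a flat fiber of solutions, the sets $\cT x^k$ contain cylinders over one fixed ball. The component of $x^k$ that neither $\cA$ nor $\cQ$ determines then has finite length (Lemma \ref{l_length}).

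The main result, Theorem \ref{t_main}, gives weak convergence in the whole space for maximally monotone $\cA$ and multi-valued $\cT$. Under the constraint qualification of \cite{xz}, or if $\ker\cQ$ is finite-dimensional, it needs no continuity of $\cT$. Theorem \ref{t_restricted} is the counterpart under restricted monotonicity. It contains \cite[Theorem 5.4]{xz} as the case of one-point fibers.

Theorem \ref{t_iff} shows that, in finite dimensions, flatness is exactly the condition for stability and local convergence with all preconditioners. For semialgebraic operators that need not be flat, Theorem \ref{t_generic} gives linear convergence for almost every right-hand side. Example \ref{eg_1} shows that exceptional right-hand sides exist.

Sect.~\ref{sec_app} verifies flatness for piecewise polyhedral operators and for ALM and ADMM.

\subsection{Notations, assumptions and preliminaries}
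We follow \cite{bc,xz}. The projection onto a closed subspace $V$ is $\cP_V$, and $x_\rsf:=\cP_{\ran\cQ}x$. For a positive semi-definite $M$ we write $\|x\|_M^2=\ip{Mx}{x}$. The relation $0\in\sri C$ means that $\bigcup_{t>0}tC$ is a closed linear subspace. Assumption \ref{a_Q} is in force throughout.

\begin{assumption}\label{a_Q}
$\cQ:\cH\to\cH$ is linear, bounded, self-adjoint and positive semi-definite, and $\ran\cQ$ is closed.
\end{assumption}

\begin{assumption}\label{a_A}
(i) [Restricted monotonicity] $\gra\cA\cap(\cH\times\ran\cQ)$ is monotone;

(ii) [Full domain] $\dom\cT=\cH$;

(iii) [Solution existence] $\zer\cA\ne\varnothing$.
\end{assumption}

By \cite[Theorem 3.3]{xz}, items (i) and (ii) together amount to the restricted maximal monotonicity assumed there.

\begin{fact}\label{f_xz}
(i) \cite[Lemma 2.4, Fact 2]{xz} Under Assumption \ref{a_A}-(i), all points of $\cT x$ have the same projection onto $\ran\cQ$, and
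\begin{equation}\label{fejer}
\|y-z\|_\cQ^2+\|y-x\|_\cQ^2\le\|x-z\|_\cQ^2,\qquad\forall y\in\cT x,\ \forall z\in\zer\cA .
\end{equation}

(ii) \cite[Theorem 5.2]{xz} Under Assumption \ref{a_A}, every orbit satisfies $x^k_\rsf\weak z_\rsf$ for some $z\in\zer\cA$.
\end{fact}

The \emph{residuals} of an orbit are $a^k:=\cQ(x^{k-1}-x^k)\in\cA x^k$. Under Assumption \ref{a_A}-(i) and (iii), summing \eqref{fejer} gives
\begin{equation}\label{l2}
\sum_k\|x^{k+1}-x^k\|_\cQ^2<\infty,\qquad\text{and hence }a^k\to0 .
\end{equation}

\section{Basic properties of solution fibers}\label{sec_basic}
\subsection{Fibers and selection rules}
A \emph{fiber} is a set
\[
\Phi=\zer\cA\cap(z+\ker\cQ),\qquad z\in\zer\cA .
\]
Taking $x=z$ in \eqref{fejer} shows that $\Phi=\cT z$ under Assumption \ref{a_A}-(i). We call $\Phi$ the \emph{limit fiber} of an orbit if $x^k_\rsf\weak z_\rsf$. Once a fiber is fixed, we write
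\[
L:=\overline{\operatorname{span}}(\Phi-\Phi),\qquad\cP_\perp:=\cI-\cP_L .
\]
Note that $L\subseteq\ker\cQ$, and so $\ran\cQ\subseteq L^\perp$.

\begin{definition}[selection rules]
An orbit is a \emph{nearest-point orbit} if $\|x^{k+1}-x^k\|=\dist(x^k,\cT x^k)$ for all $k$. It is \emph{warm-started} if, for all $k$,
\begin{equation}\label{warm}
\|x^{k+1}-y\|\le\|x^k-y\|,\qquad\forall y\in\cT x^k .
\end{equation}
\end{definition}

If $\cA$ is maximally monotone, then $\cT x$ is closed and convex. A nearest-point orbit is then determined by $x^0$ and is warm-started. More generally, \eqref{warm} holds whenever $x^{k+1}$ is the limit of a Fej\'er monotone inner solver initialized at $x^k$. By the triangle inequality, \eqref{warm} implies
\begin{equation}\label{two}
\|x^{k+1}-x^k\|\le2\dist(x^k,\cT x^k).
\end{equation}

We say that a sequence $(x^j,a^j)$ in $\gra\cA$ \emph{approaches} $\Phi$ if $a^j\in\ran\cQ$, $a^j\to0$ and $x^j_\rsf\weak z_\rsf$, where $z\in\Phi$. By \eqref{l2}, an orbit together with its residuals approaches its limit fiber.

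\begin{definition}[cylindrical fiber]\label{def_cyl}
A fiber $\Phi$ is \emph{cylindrical} at $z\in\Phi$ if there is $\rho>0$ with the following property. Whenever $(x^j,a^j)$ approaches $\Phi$ and $\{\cP_\perp x^j\}$ is bounded, for all large $j$,
\begin{equation}\label{cyl}
a^j\in\cA\big(z+l+\cP_\perp(x^j-z)\big),\qquad\forall l\in L\text{ with }\|l\|\le\rho .
\end{equation}
\end{definition}

\begin{lemma}\label{l_length}
Under Assumption \ref{a_A}-(i), let $\{x^k\}$ be an orbit whose limit fiber is cylindrical at some $z$, and let $\{\cP_\perp x^k\}$ be bounded. Suppose that either

{\rm (i)} it is a nearest-point orbit and the sets $\cT x^k$ are convex, or

{\rm (ii)} it is warm-started and
\begin{equation}\label{perp2}
\sum_k\|\cP_\perp(x^{k+1}-x^k)\|^2<\infty .
\end{equation}
Then $\sum_k\|\cP_L(x^{k+1}-x^k)\|<\infty$.
\end{lemma}
\begin{proof}
Put $p^k=\cP_L(x^k-z)$. Let $k$ be large, let $l\in L$ with $\|l\|\le\rho$, and set $y=z+l+\cP_\perp(x^{k+1}-z)$. Since $y-x^{k+1}=l-p^{k+1}\in\ker\cQ$, \eqref{cyl} gives $\cQ(x^k-y)=a^{k+1}\in\cA y$. That is, $y\in\cT x^k$.

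In case (i), the projection inequality $\ip{x^k-x^{k+1}}{y-x^{k+1}}\le0$ reads $\ip{p^k-p^{k+1}}{l-p^{k+1}}\le0$. Hence
\begin{equation}\label{pf}
\|p^{k+1}-l\|^2\le\|p^k-l\|^2+\eta_k
\end{equation}
with $\eta_k=0$. In case (ii), \eqref{warm} is \eqref{pf} with $\eta_k=\|\cP_\perp(x^{k+1}-x^k)\|^2$. Expanding \eqref{pf} and maximizing over $l$ yields
\[
2\rho\|p^{k+1}-p^k\|\le\|p^k\|^2-\|p^{k+1}\|^2+\eta_k .
\]
Summing over $k$ completes the proof.
\end{proof}

\subsection{Flatness}
If $\cA$ is monotone and $z\pm d\in\zer\cA$, then $|\ip{a}{d}|\le\ip{a}{x-z}$ for all $(x,a)\in\gra\cA$. Near $(z,0)$, the component of $a$ along the solution set is thus of second order. Flatness asks that it vanish.

\begin{definition}[flat fiber]\label{def_flat}
A fiber $\Phi$ is \emph{flat at} $z\in\Phi$ if there are a finite-dimensional subspace $E\subseteq L^\perp$ and $\delta>0$ such that
\begin{equation}\label{flat}
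(x,a)\in\gra\cA,\quad\|\cP_{L+E}(x-z)\|<\delta,\quad\|a\|<\delta\quad\Longrightarrow\quad a\perp L .
\end{equation}
It is \emph{flat} if it is flat at one of its points.
\end{definition}

In finite dimensions, \eqref{flat} just says that $a\perp L$ for all $(x,a)\in\gra\cA$ close to $(z,0)$. The subspace $E$ is there to accommodate weak convergence. A one-point fiber is always flat and cylindrical, since $L=\{0\}$.

The next lemma controls the component transversal to the fiber. It makes no assumption on $\cP_Lx^j$.

\begin{lemma}\label{l_perp}
Let $\cA$ be maximally monotone, let $\Phi$ be flat at $z$, and let $(x^j,a^j)$ approach $\Phi$. If $\sup_j\dist(\cP_\perp x^j,F)<\infty$ for some finite-dimensional subspace $F$, then $\{\cP_\perp x^j\}$ is bounded and $\cP_\perp x^j\weak\cP_\perp z$.
\end{lemma}
\begin{proof}
Let $\theta_j=1/\max\{1,\|\cP_\perp(x^j-z)\|\}$ and $h^j=\theta_j\cP_\perp(x^j-z)$. We first show that $h^j\weak0$.

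Consider a subsequence along which $h^j\weak h$ and $\theta_j\to\theta\in[0,1]$. Then $h\in L^\perp$ and $\|h\|\le1$. Also $h\in\ker\cQ$, because $h^j_\rsf=\theta_j(x^j_\rsf-z_\rsf)\weak0$. Fix $0<t<\min\{1,\delta\}$ and put
\[
u=(\cI+\cA)^{-1}(z+th),\qquad b=z+th-u\in\cA u .
\]
Since $\ip{b}{u-z}\ge0$, we have $\|u-z\|^2+\|b\|^2\le t^2$. So $b\perp L$ by \eqref{flat}. Monotonicity now gives
\[
\ip{b}{h^j}=\theta_j\ip{b}{x^j-z}\le\theta_j\ip{b}{u-z}+\theta_j\ip{a^j}{x^j_\rsf-u_\rsf}.
\]
The last term tends to $0$. Hence $t\ip{b}{h}\le t\theta\ip{b}{u-z}\le\ip{b}{u-z}$, which means $\|b\|^2\le0$. Thus $z+th$ is a zero of $\cA$, and it lies in $\Phi$. It follows that $h\in L\cap L^\perp=\{0\}$, as claimed.

If $\theta_j\to0$ along a subsequence, then along it $\|h^j\|=1$ eventually and $\dist(h^j,F)\to0$. So $\{h^j\}$ has a strong cluster point of norm one, which is impossible. Therefore $\inf_j\theta_j>0$, and both assertions follow.
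\end{proof}

\begin{lemma}\label{l_cyl}
If $\cA$ is maximally monotone and $\Phi$ is flat at $z$, then $\Phi$ is cylindrical at $z$.
\end{lemma}
\begin{proof}
Take $\rho=\delta/2$, and let $(x^j,a^j)$ approach $\Phi$ with $\{\cP_\perp x^j\}$ bounded. By Lemma \ref{l_perp}, $\cP_E(x^j-z)\to0$. Choose $\varepsilon_j>0$ with $\|a^j\|\le\varepsilon_j\to0$, and set $M_j=\cP_{L+E}+\varepsilon_j\cI$.

Let $l\in L$ with $\|l\|\le\rho$, and let $y=z+l+\cP_\perp(x^j-z)$. By Minty's theorem in the metric $M_j$, there is $(u,b)\in\gra\cA$ such that
\begin{equation}\label{minty}
b+M_j(u-z)=a^j+M_j(y-z).
\end{equation}
Taking the squared $M_j^{-1}$-norm of both sides and using $\ip{b}{u-z}\ge0$, we obtain
\[
\frac{\|b\|^2}{1+\varepsilon_j}+\|\cP_{L+E}(u-z)\|^2
\le\|b\|_{M_j^{-1}}^2+\|u-z\|_{M_j}^2
\le\big(\sqrt{\varepsilon_j}+\|y-z\|_{M_j}\big)^2 .
\]
Moreover,
\[
\|y-z\|_{M_j}^2\le(1+\varepsilon_j)\rho^2+\|\cP_E(x^j-z)\|^2+\varepsilon_j\|\cP_\perp(x^j-z)\|^2\longrightarrow\rho^2 .
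\]
Hence, beyond an index independent of $l$, \eqref{flat} applies and $b\perp L$. Also $a^j\perp L$ and $x^j-y\in L$. By monotonicity and \eqref{minty},
\[
0\le\ip{b-a^j}{u-x^j}=\ip{b-a^j}{u-y}=-\|u-y\|_{M_j}^2 .
\]
So $u=y$ and $b=a^j$, which is \eqref{cyl}.
\end{proof}

\section{Convergence analysis}\label{sec_con}
\subsection{Convergence in the whole space}
The Lipschitz condition \cite[Assumption 7-(iii)]{xz} has the following set-valued form.

\begin{assumption}[Lipschitz continuity]\label{a_lip}
There is $\xi>0$ such that $\dist(y,\cT x')\le\xi\|x-x'\|_\cQ$ for all $x,x'\in\cH$ and $y\in\cT x$.
\end{assumption}

Under Assumptions \ref{a_A} and \ref{a_lip}, let $z$ belong to the limit fiber $\Phi=\cT z$ of an orbit. Then, by \eqref{fejer},
\begin{equation}\label{lip1}
\|\cP_\perp(x^{k+1}-z)\|\le\dist(x^{k+1},\Phi)\le\xi\|x^k-z\|_\cQ\le\xi\|x^0-z\|_\cQ .
\end{equation}
If the orbit is warm-started, \eqref{two} and \eqref{l2} also give
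\begin{equation}\label{lip2}
\sum_{k\ge1}\|x^{k+1}-x^k\|^2\le4\xi^2\sum_{k\ge1}\|x^k-x^{k-1}\|_\cQ^2<\infty .
\end{equation}

We can now state the main result.

\begin{theorem}[Weak convergence with a multi-valued resolvent]\label{t_main}
Under Assumptions \ref{a_Q} and \ref{a_A}, let $\cA$ be maximally monotone. Let $\{x^k\}$ be a nearest-point orbit, or a warm-started orbit satisfying \eqref{perp2}. Suppose that its limit fiber is flat and that any of the following holds:

{\rm (i)} $\sup_k\dist(\cP_\perp x^k,F)<\infty$ for some finite-dimensional subspace $F$, which is automatic if $\dim\ker\cQ<\infty$;

{\rm (ii)} $0\in\sri(\ran\cQ-\ran\cA)$;

{\rm (iii)} Assumption \ref{a_lip}, in which case \eqref{perp2} is automatic.

\noindent Then $x^k\weak x^\star$ for some $x^\star\in\zer\cA$, and $\sum_k\|\cP_L(x^{k+1}-x^k)\|<\infty$.
\end{theorem}
\begin{proof}
Let the limit fiber be flat at $z$.

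Step-1: Reduction to (i). If $\dim\ker\cQ<\infty$, then (i) holds with $F=\ker\cQ$, since $\{x^k_\rsf\}$ is bounded. Under (iii), use \eqref{lip1} with $F=\{0\}$, and \eqref{lip2}.

Under (ii), $W:=\bigcup_{t>0}t(\ran\cA-\ran\cQ)$ is a closed subspace containing $\ran\cA$ and $\ran\cQ$. Write any $h\in W$ as $h=t(b-\cQ c)$ with $t>0$ and $(u,b)\in\gra\cA$. By monotonicity,
\[
\ip{h}{x^k}\le t\big(\ip{b}{u}+\ip{a^k}{x^k_\rsf-u_\rsf}-\ip{\cQ c}{x^k_\rsf}\big),
\]
which is bounded above. By the uniform boundedness principle, $\{\cP_Wx^k\}$ is bounded.

Now let $n\in W^\perp$. Then $n\in\ker\cQ$, and $\ip{b}{u-z-n}=\ip{b}{u-z}\ge0$ for all $(u,b)\in\gra\cA$. By maximality, $z+n\in\zer\cA$. Thus $W^\perp\subseteq L$, that is, $L^\perp\subseteq W$. So $\{\cP_\perp x^k\}$ is bounded.

Step-2: Convergence. Lemma \ref{l_perp} gives $\cP_\perp x^k\weak\cP_\perp z$. By Lemmas \ref{l_cyl} and \ref{l_length}, $\{\cP_Lx^k\}$ has finite length and hence converges strongly. So $x^k\weak x^\star$ for some $x^\star$. Since $a^k\in\cA x^k$, $a^k\to0$ and $\gra\cA$ is sequentially weak-strong closed \cite[Proposition 20.38]{bc}, we have $x^\star\in\zer\cA$.
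\end{proof}

Condition (i) is also necessary, because weakly convergent sequences are bounded. Lemma \ref{l_cyl} uses global monotonicity, so under restricted monotonicity we assume its conclusion instead.

\begin{theorem}[Weak convergence under restricted monotonicity]\label{t_restricted}
Under Assumptions \ref{a_Q}, \ref{a_A} and \ref{a_lip}, let $\{x^k\}$ be a warm-started orbit whose limit fiber is cylindrical at one of its points. Suppose that any of the following holds:

{\rm (i)} every weak sequential cluster point of $\{x^k\}$ lies in $\zer\cA$;

{\rm (ii)} $\gra\cA$ is sequentially weak-strong closed;

{\rm (iii)} $\cI-\cT$ is demiclosed at $0$.

\noindent Then $x^k\weak x^\star$ for some $x^\star\in\zer\cA$.
\end{theorem}
\begin{proof}
Let $z$ lie in the limit fiber $\Phi$. By \eqref{lip1}, \eqref{lip2} and Lemma \ref{l_length}, the orbit is bounded and $\cP_Lx^k\to p$ for some $p$. Since $a^k\to0$ and $x^k-x^{k+1}\to0$, each of (ii) and (iii) implies (i). Under (i), every weak cluster point is a zero with range component $z_\rsf$. It therefore lies in $\Phi\subseteq z+L$ and equals $p+\cP_\perp z$.
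\end{proof}

\begin{remark}
If $\cT$ is single-valued, every orbit is warm-started and every fiber is a point. Theorem \ref{t_restricted} then gives \cite[Theorem 5.4]{xz}. For one-point fibers, the proof of Theorem \ref{t_main} likewise reduces to a boundedness argument of the kind found, in finite dimensions, in \cite[Theorem 3.6]{lrs}. What is new in both theorems is the case $L\ne\{0\}$.
\end{remark}

\subsection{A necessary and sufficient condition}
In finite dimensions we call a maximally monotone operator $\cA$ \emph{flat} if
\begin{equation}\label{flatop}
z\pm d\in\zer\cA\quad\Longrightarrow\quad\ip{a}{d}=0\ \text{ for all }(x,a)\in\gra\cA\text{ close to }(z,0).
\end{equation}
This property does not involve $\cQ$. It implies that, for every $\cQ$, each fiber $\Phi$ is flat at each $z\in\ri\Phi$: apply \eqref{flatop} to a basis $d_1,\dots,d_r$ of $L$ with $z\pm d_i\in\Phi$.

For positive definite $\cQ$, every zero is a Lyapunov stable fixed point, by \eqref{fejer}. The next theorem says exactly when this persists for all degenerate $\cQ$. It does not assume $\dom\cT=\cH$.

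\begin{theorem}\label{t_iff}
Let $\dim\cH<\infty$, and let $\cA$ be maximally monotone with $\zer\cA\ne\varnothing$. The following are equivalent.

{\rm (i)} $\cA$ is flat.

{\rm (ii)} For every $\cQ$ as in Assumption \ref{a_Q}, every $\bar z\in\zer\cA$ and every $\varepsilon>0$, the nearest-point orbit from any $x^0$ sufficiently close to $\bar z$ exists for all $k$, stays within distance $\varepsilon$ of $\bar z$, and converges to a zero of $\cA$.

{\rm (iii)} For every orthogonal projector $\cQ$ with one-dimensional kernel and every $\bar z\in\zer\cA$, $\dist(\bar z,\cT x)\to0$ as $x\to\bar z$.
\end{theorem}
\begin{proof}
(ii)$\Longrightarrow$(iii): Consider the first iterate.

(iii)$\Longrightarrow$(i): Suppose that \eqref{flatop} fails. After replacing $d$ by $-d$ if necessary, there are $(x^j,a^j)\in\gra\cA$ tending to $(z,0)$ with $\ip{a^j}{d}>0$. Let $\cQ$ be the projector onto $\{d\}^\perp$, and put $c^j=x^j+\cQ a^j+d$, so that $c^j\to z+d\in\zer\cA$. For any $y\in\cT c^j$ we have
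\[
\cQ x^j+\cQ a^j\in(\cA+\cQ)y,\qquad\cQ x^j+a^j\in(\cA+\cQ)x^j .
\]
The difference $a^j-\cQ a^j$ is a positive multiple of $d$, so monotonicity gives $\ip{d}{x^j-y}\ge0$. Therefore
\[
\ip{d}{z+d-y}\ge\|d\|^2+\ip{d}{z-x^j},
\]
and $\liminf_j\dist(z+d,\cT c^j)\ge\|d\|>0$. This contradicts (iii).

(i)$\Longrightarrow$(ii): Let $\Phi$ be the fiber through $\bar z$, and choose $z\in\ri\Phi$ with $\|z-\bar z\|\le\varepsilon/4$.

Step-1: If $\|x^j-z\|_\cQ\to0$, then $\cT x^j\ne\varnothing$ for large $j$. Let $\mathcal N$ be the normal cone operator of the closed unit ball centered at $z$. The operator $\cA+\mathcal N+\cQ(\cdot-x^j)+\cP_L(\cdot-z)$ is maximally monotone and has bounded domain, so it has a zero $y^j$. Thus
\begin{equation}\label{loc}
b^j+\mu_j(y^j-z)+\cQ(y^j-x^j)+\cP_L(y^j-z)=0,\qquad b^j\in\cA y^j,
\end{equation}
where $\mu_j\ge0$, and $\mu_j=0$ if $\|y^j-z\|<1$. Pairing with $y^j-z$ gives
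\[
\|y^j-z\|_\cQ^2+\|\cP_L(y^j-z)\|^2\le\ip{\cQ(x^j-z)}{y^j-z}\longrightarrow0 .
\]
Hence $b^j+\mu_j(y^j-z)\to0$. These two terms have a nonnegative inner product, so $b^j\to0$. Every cluster point of $\{y^j\}$ thus lies in $\Phi\cap(z+L^\perp)=\{z\}$. For large $j$ we conclude that $\mu_j=0$ and, by flatness, $b^j\perp L$. Applying $\cP_L$ to \eqref{loc} gives $\cP_L(y^j-z)=0$. So $y^j\in\cT x^j$.

Step-2: There is $\eta>0$ such that, whenever $\|x-z\|_\cQ\le\eta$, the set $\cT x$ is nonempty and
\begin{equation}\label{loc2}
\|\cP_\perp(y-z)\|\le\varepsilon/4,\qquad z+\cP_\perp(y-z)\in\cT x,\qquad\forall y\in\cT x .
\end{equation}
Indeed, if $\|x^j-z\|_\cQ\to0$ and $y^j\in\cT x^j$, then $(y^j,\cQ(x^j-y^j))$ approaches $\Phi$ by \eqref{fejer}. By Lemmas \ref{l_perp} and \ref{l_cyl}, both relations in \eqref{loc2} hold for $(x^j,y^j)$ with $j$ large. Together with Step-1, this rules out any sequence of counterexamples.

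Step-3: Let $\|x^0-\bar z\|\le\varepsilon/4$ and $\|x^0-\bar z\|_\cQ\le\eta$. By \eqref{fejer} and Step-2, the orbit exists and $\|x^k-z\|_\cQ\le\eta$ for all $k$. By \eqref{loc2}, inequality \eqref{pf} holds for every $k\ge0$ with $l=0$ and $\eta_k=0$. So for $k\ge1$,
\[
\|x^k-\bar z\|\le\|\cP_\perp(x^k-z)\|+\|\cP_L(x^0-z)\|+\|z-\bar z\|\le\varepsilon .
\]
Since $a^k\to0$, the orbit has a cluster point $\hat z\in\zer\cA$, and $\|x^k-\hat z\|_\cQ\to0$ by \eqref{fejer}. The fiber through $\hat z$ is therefore the limit fiber, and it is flat. Step-2 of the proof of Theorem \ref{t_main} now gives convergence.
\end{proof}

\subsection{Generic convergence without flatness}\label{sec_generic}
For $b\in\ran\cQ$, let $\cT_b=(\cA-b+\cQ)^{-1}\cQ$ be the resolvent for the problem $b\in\cA x$. In the ALM, $b$ is the right-hand side of the constraint.

\begin{fact}[{\cite{ioffe}, with \cite[Theorem 9.43]{rw}}]\label{f_sard}
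Let $G:\R^n\to2^{\R^m}$ have a closed semialgebraic graph. There is a semialgebraic set $\Sigma\subseteq\R^m$ of dimension less than $m$ such that, for all $b\notin\Sigma$ and $z\in G^{-1}b$, there are $\kappa,\rho>0$ with
\begin{equation}\label{aubin}
\dist(y,G^{-1}b'')\le\kappa\|b'-b''\|
\end{equation}
whenever $y\in G^{-1}b'$ and $\|y-z\|,\|b'-b\|,\|b''-b\|<\rho$.
\end{fact}

\begin{theorem}\label{t_generic}
Let $\dim\cH<\infty$, let $\gra\cA$ be closed and semialgebraic, and let Assumption \ref{a_A}-(i) hold. There is a semialgebraic set $\Sigma\subseteq\ran\cQ$ with $\dim\Sigma<\dim\ran\cQ$ such that, for every $b\in(\ran\cQ\cap\ran\cA)\setminus\Sigma$, the following orbits of $\cT_b$ converge R-linearly to a point of $\cA^{-1}b$:

{\rm (i)} every warm-started orbit;

{\rm (ii)} every nearest-point orbit that has a bounded subsequence.
\end{theorem}
\begin{proof}
Apply Fact \ref{f_sard} to $G:\cH\to2^{\ran\cQ}$, $Gx=\cA x\cap\ran\cQ$. Fix $z\in G^{-1}b$, with constants $\kappa,\rho$.

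Step-1: For $b'\in\ran\cQ$ near $b$, all points of $G^{-1}b'$ have the same range component, and it is within $\kappa\|b'-b\|$ of $z_\rsf$. By \eqref{aubin}, there is $y\in G^{-1}b'$ with $\|y-z\|\le\kappa\|b'-b\|<\rho$. Let $y'\in G^{-1}b'$ and $h=y'_\rsf-y_\rsf$. Again by \eqref{aubin}, there are $y_t\in G^{-1}(b'+th)$ with $y_t\to y$ as $t\downarrow0$. Restricted monotonicity gives $\ip{h}{y_t-y'}\ge0$. In the limit $-\|h\|^2\ge0$, so $h=0$.

Step-2: Along any orbit, $x^k\in G^{-1}(b+a^k)$ and $a^k\to0$. By Step-1 and Fact \ref{f_xz}-(i), for large $k$,
\[
\cT_bx^k=G^{-1}(b+a^{k+1}),\qquad\|x^{k+1}-z\|_\cQ\le c\,\|x^{k+1}-x^k\|_\cQ
\]
with a constant $c>0$. Combining this with \eqref{fejer} shows that $\|x^k-z\|_\cQ$ decays geometrically, and hence so does $\|a^k\|$.

Step-3: Warm-started orbits are bounded. Indeed, for large $k$, \eqref{aubin} provides $y^k\in\cT_bx^k$ with $\|y^k-z\|\le\kappa\|a^{k+1}\|$. Then \eqref{warm} gives $\|x^{k+1}-z\|\le\|x^k-z\|+2\kappa\|a^{k+1}\|$.

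Step-4: In both cases the orbit has a cluster point $\bar x$, and $\bar x\in G^{-1}b$. Let $\bar\kappa,\bar\rho$ be the constants of \eqref{aubin} at $\bar x$. Both selection rules satisfy \eqref{two}. Hence, if $k$ is large and $\|x^k-\bar x\|<\bar\rho$,
\begin{equation}\label{cap}
\|x^{k+1}-x^k\|\le2\bar\kappa\|a^{k+1}-a^k\| .
\end{equation}
Choose a large $k_0$ with $\|x^{k_0}-\bar x\|+2\bar\kappa\sum_{k\ge k_0}\|a^{k+1}-a^k\|<\bar\rho$. By induction, \eqref{cap} holds for all $k\ge k_0$. So $x^k\to\bar x$ R-linearly.
\end{proof}

\subsection{A counterexample}
The next example shows that flatness cannot be dropped from Theorem \ref{t_main}-(i) and (ii), and that $\Sigma$ cannot be dropped from Theorem \ref{t_generic}.

\begin{example}\label{eg_1}
Let $\cH=\R^2\times\R$ and $\cQ=\operatorname{diag}(1,1,0)$. Define
\[
\psi(y,t)=\frac{y_1^2}{2t}+\frac{y_2^2}{2(1-t)}\quad\text{for }t\in[0,1],
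\]
where $0/0=0$ and $c/0=+\infty$ for $c>0$, and set $\psi=+\infty$ for other $t$. As a sum of closed perspective functions, $\psi$ belongs to $\Gamma_0(\cH)$. With $J(y_1,y_2)=(-y_2,y_1)$, let
\[
\cA(y,t)=\partial\psi(y,t)+(3Jy,0).
\]
This operator is maximally monotone and semialgebraic. Its range contains $\{0\}\times\R$, so $\ran\cQ-\ran\cA=\cH$.

We have $\varphi(y):=\min_t\psi(y,t)=\frac12\|y\|_1^2$. For $y\ne0$ the only minimizer is $t=|y_1|/\|y\|_1$. Moreover, $(w,0)\in\partial\psi(y,t)$ if and only if $w\in\partial\varphi(y)$ and $t$ is a minimizer. Consequently $\zer\cA=\{0\}\times[0,1]$, $\dom\cT=\cH$, and \eqref{T} becomes
\[
y^{k+1}=Ry^k,\qquad t^{k+1}=\frac{|y_1^{k+1}|}{\|y^{k+1}\|_1},\qquad R:=(I+\partial\varphi+3J)^{-1},
\]
as long as $y^{k+1}\ne0$.

From $(2,2)\in\partial\varphi(1,1)$ and $(1,-1)\in\partial\varphi(1,0)$ we get $R(0,6)=(1,1)$ and $R(2,2)=(1,0)$. The map $R$ is positively homogeneous and commutes with $J$. Starting from $y^0=(0,6)$, the orbit is therefore unique and satisfies $y^{k+2}=-\frac1{12}Jy^k\to0$. However,
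\[
(t^1,t^2,t^3,t^4,\dots)=\big(\tfrac12,1,\tfrac12,0,\ \tfrac12,1,\tfrac12,0,\dots\big).
\]
\end{example}

\section{Applications to operator splitting algorithms}\label{sec_app}
\subsection{Piecewise polyhedral operators}
An operator between Euclidean spaces is \emph{piecewise polyhedral} if its graph is a finite union of convex polyhedra. By Robinson's theorem \cite{robinson}, for such an operator $G$ and any $\bar v$ there is $\kappa$ with $\dist(y,G\bar v)\le\kappa\|v-\bar v\|$ for all $v$ near $\bar v$ and $y\in Gv$.

\begin{corollary}\label{c_poly}
Let $\dim\cH<\infty$, and let $\cA$ be maximally monotone and piecewise polyhedral with $\zer\cA\ne\varnothing$. Then $\cA$ is flat. For every $\cQ$ as in Assumption \ref{a_Q}, $\dom\cT=\cH$ and every warm-started orbit converges to a zero of $\cA$.
\end{corollary}
\begin{proof}
Let $z\pm d\in\zer\cA$. A point $(x,a)\in\gra\cA$ close to $(z,0)$ lies in a polyhedral piece that contains $(z,0)$. So $(z+t(x-z),ta)\in\gra\cA$ for $0<t\le1$. Monotonicity gives $|\ip{a}{d}|\le t\ip{a}{x-z}$, and letting $t\downarrow0$ proves flatness.

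The equality $\dom\cT=\cH$ is \cite[Corollary 3.3]{lrs}. It also follows from $\ran\cQ\subseteq\overline{\ran}(\cA+\cQ)$ \cite[Proposition 3.6]{xz}, since $\ran(\cA+\cQ)$ is a finite union of polyhedra and hence closed.

By Theorem \ref{t_main}, it remains to check \eqref{perp2}. Put $d_k=\inf_{z'\in\zer\cA}\|x^k-z'\|_\cQ$. Robinson's theorem for $\cA^{-1}$ at $0$ gives $d_{k+1}\le c\|x^{k+1}-x^k\|_\cQ$ for large $k$. By \eqref{fejer}, $d_{k+1}^2+\|x^{k+1}-x^k\|_\cQ^2\le d_k^2$. Hence $d_k$ decays geometrically.

Let $z$ lie in the limit fiber. By \eqref{fejer}, $\|z-z'\|_\cQ\le\|x^k-z'\|_\cQ$ for every zero $z'$, so $\|x^k-z\|_\cQ\le2d_k$. Robinson's theorem for $\cT$ at $z_\rsf$ now shows that, for large $k$,
\[
\|\cP_\perp(x^{k+1}-z)\|\le\dist(x^{k+1},\cT z_\rsf)\le\kappa\|x^k_\rsf-z_\rsf\| .
\]
The right-hand side decays geometrically, which gives \eqref{perp2}.
\end{proof}

\subsection{ALM and ADMM}\label{sec_admm}
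Let $\cY$ be a real Hilbert space, $B:\R^n\to\cY$ linear, $f\in\Gamma_0(\R^n)$ and $g\in\Gamma_0(\cY)$. The alternating direction method of multipliers (ADMM) for minimizing $f(u)+g(Bu)$ can be ordered as
\begin{equation}\label{admm}
\left\lfloor\begin{array}{l}
u^{k+1}\in\Argmin_u\ f(u)+\frac12\|Bu-w^k-q^k\|^2,\\
q^{k+1}=q^k+w^k-Bu^{k+1},\\
w^{k+1}=\operatorname{prox}_g(Bu^{k+1}-q^{k+1}).
\end{array}\right.
\end{equation}
Other penalty parameters are obtained by scaling $f$ and $g$. If $g$ is the indicator of $\{0\}$ and $w^0=0$, we recover the ALM \eqref{alm}. Writing out the optimality conditions shows that \eqref{admm} is \eqref{T} with
\begin{equation}\label{admm_ppa}
x=\begin{bmatrix}u\\w\\q\end{bmatrix},\qquad
\cA=\begin{bmatrix}\partial f&0&-B^\top\\0&\partial g&I\\B&-I&0\end{bmatrix},\qquad
\cQ=\begin{bmatrix}0&0&0\\0&I&I\\0&I&I\end{bmatrix}.
\end{equation}

\begin{definition}[flat function]
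A function $f\in\Gamma_0(\R^n)$ is \emph{flat} if, whenever it is finite and affine on a segment $[z-d,z+d]$,
\begin{equation}\label{flatf}
f(u+td)=f(u)+t\big(f(z+d)-f(z)\big)\quad\text{in }\R\cup\{+\infty\}
\end{equation}
for all $u$ near $z$ and all $t$ near $0$.
\end{definition}

\begin{proposition}\label{p_calc}
The following functions are flat, provided that they are proper, convex and lower semi-continuous:

{\rm (i)} strictly convex functions, functions of one variable, and real-analytic functions on $\R^n$;

{\rm (ii)} finite sums of flat functions, and compositions of a flat function with an affine map;

{\rm (iii)} maxima of finitely many real-valued flat functions;

{\rm (iv)} $\gamma\circ f$, where $f$ is real-valued and flat and $\gamma\in\Gamma_0(\R)$ is nondecreasing.
\end{proposition}

The proof is given in Appendix \ref{app}. The class contains polyhedral functions, the generalized lasso, and the logistic, Huber and hinge losses. By (iv), it also contains the indicator of any nonempty set given by finitely many convex analytic inequalities, for instance convex quadratic ones. The Euclidean norm on $\R^2$ is not flat.

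\begin{corollary}\label{c_admm}
Let $f$ be flat, and let $g$ and $B$ be arbitrary. Suppose that $\cA$ in \eqref{admm_ppa} has a zero and that $f+\frac12\|B\cdot-c\|^2$ has a minimizer for every $c\in\cY$. In \eqref{admm}, take $u^{k+1}$ to be the minimizer nearest to $u^k$. Then $u^k\to u^\star$ and $(w^k,q^k)\weak(Bu^\star,q^\star)$, where $(u^\star,Bu^\star,q^\star)\in\zer\cA$. In particular, $u^\star$ minimizes $f+g\circ B$.
\end{corollary}
\begin{proof}
The operator $\cA$ is maximally monotone, and Assumptions \ref{a_Q} and \ref{a_A} hold. All minimizers in the $u$-step share the same values of $Bu$ and $f(u)$. So $w^{k+1}$ and $q^{k+1}$ are unique, and the sequence is a nearest-point orbit.

For the same reason, the limit fiber has the form $S\times\{\bar w\}\times\{\bar q\}$, where $S$ is convex and both $f$ and $B$ are constant on $S$. Take $\bar u\in\ri S$ and a basis $d_1,\dots,d_r$ of $\operatorname{span}(S-S)$ with $\bar u\pm d_i\in S$. By \eqref{flatf}, $\partial f(u)\perp d_i$ for all $u$ near $\bar u$. Also $B^\top q\perp d_i$ for every $q$. Hence \eqref{flat} holds with $L+E=\R^n\times\{0\}\times\{0\}$.

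Finally, $\{w^k+q^k\}$ is bounded by \eqref{fejer}. By the $q$-step, $\{x^k\}$ then stays within a bounded distance of the finite-dimensional space $\R^n\times\ran B\times\ran B$. So Theorem \ref{t_main}-(i) applies, with $F$ the image of this space under $\cP_\perp$.
\end{proof}

Flatness of $f$ cannot be omitted, even for the ALM with a single constraint.

\begin{example}\label{eg_2}
For $y\ne0$, write $h=\sin\ln|y|$, $c=\cos\ln|y|$ and $s=t-h$. On $\R\times[-1,1]$ let
\[
f(y,t)=y^2+\tfrac1{100}\,y^2s^2,\qquad f(0,t)=0,
\]
and let $f=+\infty$ elsewhere. Since $|s|\le2$, for $y\ne0$ we have
\[
f_{yy}=2+\frac{2s^2-6sc+2c^2+2sh}{100}\ge1,\qquad
f_{tt}=\frac{y^2}{50},\qquad
|f_{yt}|=\frac{|4s-2c|\,|y|}{100}\le\frac{|y|}{10}.
\]
The Hessian is thus positive semi-definite off the line $y=0$. As $f$ is $C^1$ on the strip, it is convex.

With $B(y,t)=y$ and $q^0=2$, the ALM \eqref{alm} has the unique iterates $y^k=(2/3)^k$ and $t^k=\sin\big(k\ln\frac23\big)$. The sequence $\{t^k\}$ does not converge.
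\end{example}

\section{Concluding remarks}
In the whole-space convergence theory of the degenerate PPM, single-valuedness of the resolvent can be replaced by flatness together with a natural selection rule. In finite dimensions, flatness is exactly what stability with all preconditioners requires. The following questions are not settled here.
\begin{itemize}
\item For a single fixed $\cQ$, we have sufficient conditions for convergence but no characterization.
\item Second-order cone and semidefinite programs need not be flat. Theorem \ref{t_generic} covers the ALM for them at generic right-hand sides only.
\item We do not know whether \eqref{perp2} can be dropped from Theorem \ref{t_main} for the standard warm-started inner solvers.
\end{itemize}

\appendix
\section{Proof of Proposition \ref{p_calc}}\label{app}
In each case, suppose that the function in question is finite and affine on $I=[z-d,z+d]$, with $d\ne0$.

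(i) A strictly convex function admits no such segment. In one variable, $I$ is a neighborhood of $z$. If $f$ is analytic on $\R^n$, then it is affine on the whole line $z+\R d$. By convexity, it is then affine with the same slope on every parallel line \cite[Theorem 8.8]{rock70}.

(ii) If a sum of convex functions is finite and affine on $I$, then so is each term, and the identities \eqref{flatf} can be added. For $f(K\cdot+c)$, apply \eqref{flatf} to $f$ at $Kz+c$ in the direction $Kd$.

(iii) Let $f=\max_if_i$. If $f_i(z)=f(z)$, then $f_i-f$ is convex and nonpositive on $I$ and vanishes at the midpoint. Hence $f_i=f$ on $I$. All such $f_i$ satisfy \eqref{flatf} with the same slope, and the remaining ones are inactive near $z$.

(iv) Let $s=f(z)$ and $s_\pm=f(z\pm d)$. If $\gamma$ is constant near $s$, then $\gamma\circ f$ is constant near $z$, and we are done. Otherwise, since $\gamma$ is convex and nondecreasing, $\gamma(s')>\gamma(s)$ for all $s'>s$. From
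\[
\gamma(s)=\tfrac12\big(\gamma(s_+)+\gamma(s_-)\big)\ge\gamma\big(\tfrac12(s_++s_-)\big)
\]
we get $\frac12(s_++s_-)\le s$. Thus $f$ is affine on $I$, and $\gamma$ is affine between $s_-$ and $s_+$. Combining \eqref{flatf} for $f$ with \eqref{flatf} for $\gamma$, which is flat by (i), gives \eqref{flatf} for $\gamma\circ f$. \qed

\end{document}
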